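# Optimal Regret of Slowly Varying Gaussian Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the restless bandit problem with a fixed number of independent stationary Gaussian arms, whose pay-offs are observed without noise and have common covariance $K(t/\ell)$. We determine how the optimal regret per round, measured against the best arm of each round, decays as the correlation length $\ell$ grows. The spectral density $f$ of $K$ is assumed positive and continuous.

If $f(\lambda)\asymp|\lambda|^{-1-\alpha}$, the optimal regret has order $\ell^{-\alpha}$, $\ell^{-1}\log^2\ell$ or $\ell^{-1}(\log\ell)^{1/\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For analytic pay-offs it falls far below $1/\ell$. If $K\ge0$ and $\log f(\lambda)\sim-a|\lambda|$, it equals $\ell^{-1-a\theta/\pi+o(1)}$, where $\theta$ is the persistence exponent of the event that an arm never takes the lead. For two identical arms with hyperbolic secant covariance this is $\ell^{-19/16+o(1)}$. For the squared exponential covariance the optimal regret is $e^{-\Theta(\ell)}$.

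The lower bounds apply to every policy, and the upper bounds come from explicit optimistic policies. For finitely smooth pay-offs we also prove an upper bound that replaces Gaussianity and stationarity by density and moment conditions.

## 1. Introduction

In a restless bandit problem the pay-offs of all arms keep changing, while the player sees only the arm that is played (Whittle, 1988). The optimal policy can rarely be computed. It is therefore natural to ask how much it earns, and which simple policies come close.

Grünewälder and Khaleghi (2019) approach this question from two ends. When the pay-offs are weakly dependent, they show that the best fixed arm is nearly optimal. When the pay-offs are strongly dependent, as with slowly changing radio channels, a player can aim at a much stronger benchmark: the oracle that picks the best arm of every round in hindsight. For Gaussian arms with Hölder continuous covariance, they bound the regret of a policy that inspects all arms at regular intervals. They give no lower bound, and they leave weaker distributional assumptions as an open problem.

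This paper determines how close the *optimal* policy comes to the oracle. Write the covariance as $K(t/\ell)$, let $f$ be the spectral density of $K$, and let $\rho(\ell)$ be the optimal long-run regret per round. Our results are as follows. They concern a fixed number of independent Gaussian arms, exact observations and a positive continuous $f$. The last three rows also assume $K\ge0$.

| Spectral tail | Example | $\rho(\ell)$ |
|---|---|---|
| $f\asymp\lambda^{-1-\alpha}$, $\alpha<1$ | Matérn, $\nu=\alpha/2$ | $\Theta(\ell^{-\alpha})$ |
| $f\asymp\lambda^{-2}$ | Ornstein–Uhlenbeck | $\Theta(\ell^{-1}\log^2\ell)$ |
| $f\asymp\lambda^{-1-\alpha}$, $\alpha>1$ | Matérn, $\nu=\alpha/2$ | $\Theta(\ell^{-1}(\log\ell)^{1/\alpha})$ |
| $\log f\sim-a\lambda^\beta$, $\beta<1$ | | $\ell^{-1}(\log\ell)^{o(1)}$ |
| $\log f\sim-a\lambda$ | Cauchy, hyperbolic secant | $\ell^{-1-a\theta/\pi+o(1)}$ |
| $\log f\sim-a\lambda^\beta$, $\beta>1$ | squared exponential ($\beta=2$) | $\exp(-\Theta(\ell^{\beta-1}))$ |

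One might expect $1/\ell$ to be a floor. An arm decorrelates within about $\ell$ rounds, so it seems necessary to check on it that often. For finitely smooth pay-offs this is correct.

For analytic pay-offs it is false. While an arm is in the lead, the player observes it about $\ell$ times at no cost. When $\log f\sim-a\lambda$, these observations predict the arm for the next $(a/\pi)\log\ell$ correlation lengths. The player has to pay for information only when the arm stays out of the lead for longer than that. The probability of this event decays at a rate $\theta$, called a persistence exponent. The product of the prediction horizon and $\theta$ gives the exact exponent of the regret.

The closest earlier results concern the second row of the table. Slivkins and Upfal (2008) treat Brownian arms whose states are revealed when played, and obtain bounds that match up to logarithmic factors. We borrow their idea of letting confidence in an arm decay with the time since it was last seen. Chen, Golrezaei and Bouneffouf (2023) give nearly matching bounds for autoregressive arms.

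Smoother pay-offs have mainly been studied with noisy observations. Jia et al. (2023) obtain worst-case bounds over Hölder classes. Min and Russo (2023) bound regret by the entropy rate of the optimal arm, with squared exponential covariances as a leading example. In time-varying Gaussian process optimization, Bogunovic et al. (2016) and Mandl and Kekkonen (2026) quantify regret under Markovian drift. Bardou and Thiran (2025) show that, with noise, regret is linear whenever the temporal spectrum has an absolutely continuous part. These works do not determine $\rho(\ell)$, and we know of no earlier connection between bandit regret and persistence exponents.

Our contributions are the following.

i. We find the order of $\rho(\ell)$ for every polynomial spectral tail, and hence for the whole Matérn family (Theorem 2).

ii. For nonnegative covariances, we find the exact regret exponent when the spectral tail is exponential, and the order of $\log\rho(\ell)$ when it is of the form $e^{-a|\lambda|^\beta}$ with $\beta>1$ (Theorem 3).

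iii. We give a regret bound for independent arms that need be neither Gaussian nor stationary (Theorem 7). It yields the minimax dependence on the Hölder constant for the class of Grünewälder and Khaleghi (Corollary 8).

Section 2 collects the tools we use and Section 3 describes the model. Section 4 contains the results, and Section 5 lists open questions. Longer proofs are in the appendices.

## 2. Preliminaries

**Notation.** We write $m..n$ for $\{m,\dots,n\}$, $\chi$ for an indicator, and $x^\pm=\max\{\pm x,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\ell$, the horizon or the policy. The relation $\asymp$ means equality up to such constants. Asymptotic statements refer to $\ell\to\infty$ unless another limit is indicated.

**Gaussian processes.** We use four standard facts. For (G1), (G2) and (G4), see Bogachev (1998) or Giné and Nickl (2016). Fact (G3) is due to Pitt (1982).

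**(G1)** If a Gaussian vector $\xi$ has a covariance matrix of norm at most $s^2$ and $F$ is $L$-Lipschitz, then $P(|F(\xi)-EF(\xi)|\ge u)\le2e^{-u^2/(2L^2s^2)}$.

**(G2)** Let $Y$ be a centred Gaussian process, let $\xi$ lie in its closed linear span, and put $h=\operatorname{Cov}(Y(\cdot),\xi)$. The Cameron–Martin formula and Hölder's inequality give, for $\epsilon>0$,
$$P(Y+h\in A)=E\big[\chi\{Y\in A\}e^{\xi-\operatorname{Var}\xi/2}\big]\le P(Y\in A)^{1/(1+\epsilon)}e^{\operatorname{Var}\xi/(2\epsilon)}.$$
The set $A$ may depend on further randomness that is independent of $Y$.

**(G3)** Increasing events of a Gaussian vector with nonnegative covariances are nonnegatively correlated.

**(G4)** If $Y$ is centred Gaussian and $E(Y(u)-Y(v))^2\le C|u-v|^\alpha$, then $Y$ has a continuous version, and $E\sup_{|u|\le d}(Y(u)-Y(0))^2\le C'd^\alpha$.

**Linear prediction.** We need two classical results (Doob, 1953, Chapter XII).

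First, let $H(z)=\sum_{m\ge1}h_mz^m$ have real, absolutely summable coefficients, and write $e^{H(z)}=\sum_{j\ge0}c_jz^j$. Consider a stationary sequence with variance $v$ and spectral density proportional to $|e^{H(e^{i\omega})}|^2$. Its $N$-step prediction variance is
$$v\sum_{j<N}c_j^2\Big/\sum_{j\ge0}c_j^2.\tag{1}$$

Second, suppose that a stationary Gaussian process on $\mathbb R$ has a spectral density with $\int|\log f(\lambda)|(1+\lambda^2)^{-1}d\lambda<\infty$. Krein's theorem states that $\operatorname{Var}(Y(0)\mid Y(u),u\le-T)$ tends to $\operatorname{Var}Y(0)$ as $T\to\infty$.

**Persistence.** The next exponent was introduced by Dembo et al. (2002) in the study of random polynomials. Its value was found by Poplavskyi and Schehr (2018), and a rigorous derivation is given by FitzGerald, Tribe and Zaboronski (2022). We use it only in Example 1.

**Theorem 1.** *If $Y$ is a centred stationary Gaussian process with covariance $\operatorname{sech}(u/2)$, then $T^{-1}\log P(Y\ge0\text{ on }[0,T])\to-3/16$ as $T\to\infty$.*

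## 3. Problem Formulation: the Slowly Varying Gaussian Bandit Problem

Fix $k\ge2$, means $\mu_1,\dots,\mu_k$, and an even, positive, continuous probability density $f$ on $\mathbb R$. Let $Y_1,\dots,Y_k$ be independent centred stationary Gaussian processes on $\mathbb R$ with covariance
$$K(u)=\int e^{i\lambda u}f(\lambda)\,d\lambda,$$
and put $Z_i=\mu_i+Y_i$. For a correlation length $\ell\ge2$, the pay-off of arm $i$ at time $t\in\mathbb Z$ is
$$X_{t,i}=Z_i(t/\ell).$$
Each pay-off sequence has spectral density
$$f_\ell(\omega)=\ell\sum_{m\in\mathbb Z}f(\ell(\omega+2\pi m)),\qquad|\omega|\le\pi.\tag{2}$$

At time $t\ge1$ a policy chooses an arm $\pi_t$ and observes $X_{t,\pi_t}$. The choice is a function of the earlier observations and of an independent random seed. The policy may know $f$, $\ell$ and the means. Its regret is
$$\mathcal R^+_\pi(n)=\sum_{t=1}^nE\Delta_t,\qquad\Delta_t=\max_iX_{t,i}-X_{t,\pi_t}.$$

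A policy can be restarted, so $\inf_\pi\mathcal R_\pi^+(n)$ is subadditive in $n$. We may therefore define
$$\rho(\ell)=\lim_{n\to\infty}\frac1n\inf_\pi\mathcal R^+_\pi(n)=\inf_{n\ge1}\frac1n\inf_\pi\mathcal R^+_\pi(n).$$
The optimal long-run pay-off is $E\max_iX_{0,i}-\rho(\ell)$. A lower bound on $\rho(\ell)$ applies at every horizon.

We consider two kinds of tail behaviour as $|\lambda|\to\infty$:

- **(P)** $f(\lambda)\asymp|\lambda|^{-1-\alpha}$ for some $\alpha>0$;
- **(E)** $\log f(\lambda)\sim-a|\lambda|^\beta$ for some $a,\beta>0$, and $K\ge0$.

The *deficit* of arm $i$ is $D_i(u)=\max_{j\ne i}Z_j(u)-Z_i(u)$. It is negative exactly when the arm is strictly in the lead. Put
$$P_i(T,\eta)=P\big(D_i(u)\ge\eta\text{ for all }u\in[0,T]\big).$$
Under (E), the *persistence exponents* are
$$\theta_i=-\lim_{T\to\infty}\frac1T\log P_i(T,0),\qquad\theta=\min_i\theta_i.$$
Lemma 6 shows that these limits exist and lie in $(0,\infty)$. They do not depend on $\ell$.

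## 4. Main Results

Define
$$\Phi_\alpha(\ell)=\begin{cases}\ell^{-\alpha},&0<\alpha<1,\\ \ell^{-1}\log^2\ell,&\alpha=1,\\ \ell^{-1}(\log\ell)^{1/\alpha},&\alpha>1.\end{cases}$$

**Theorem 2 (Polynomial tails).** *In the model of Section 3, condition (P) implies $\rho(\ell)\asymp\Phi_\alpha(\ell)$.*

**Theorem 3 (Exponential tails).** *In the model of Section 3, assume (E).*

*(i) If $\beta<1$, then $\rho(\ell)=\ell^{-1}(\log\ell)^{o(1)}$.*

*(ii) If $\beta=1$, then*
$$\lim_{\ell\to\infty}\frac{\log\rho(\ell)}{\log\ell}=-1-\frac{a\theta}{\pi}.$$

*(iii) If $\beta>1$, then $\log(1/\rho(\ell))\asymp\ell^{\beta-1}$.*

**Example 1.** Take two arms with equal means and $K(u)=\operatorname{sech}(u/2)$. Then $f(\lambda)=\operatorname{sech}(\pi\lambda)$, so $a=\pi$ and $\beta=1$. Each deficit is distributed as $\sqrt2\,Y_1$, and Theorem 1 gives $\theta=3/16$. Hence
$$\rho(\ell)=\ell^{-19/16+o(1)}.$$
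The covariance $K(u)=e^{-u^2/8}$ agrees with this one to second order at the origin. By Rice's formula, the lead therefore changes at the same rate in both continuous-time models. Yet for this second covariance Theorem 3(iii) gives $\rho(\ell)=e^{-\Theta(\ell)}$.

Section 4.1 measures how long an unobserved arm remains predictable. Section 4.2 gives the policies, and Section 4.3 gives the lower bounds. The two theorems are deduced in Section 4.4.

### 4.1 Prediction Horizons and Persistence

For $N\ge1$ and a finite, deterministic set $S\subset\mathbb N_+$ of lags, let
$$V(N)=\operatorname{Var}(X_{0,i}\mid X_{s,i},\,s\le-N),\qquad\sigma^2(S)=\operatorname{Var}(X_{0,i}\mid X_{-s,i},\,s\in S).$$
The first lemma limits how far ahead an arm can be predicted, even from its entire past.

**Lemma 4.**

*(a) Under (P), $V(N)\ge c(N/\ell)^\alpha$ for $1\le N\le\ell$.*

*(b) Under (E) with $\beta=1$, fix $a''>a$ and let $N=\lceil(a''/\pi)\ell\log\ell\rceil$. Then $V(N)\ge c$ for large $\ell$.*

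*(c) Under (E) with $\beta>1$, there is a constant $C$ such that $V(\lceil C\ell^\beta\rceil)\ge c$.*

The proof is in Appendix A.1. The second lemma shows that an analytic arm can be predicted up to about this horizon from any sufficiently large set of observations. Their arrangement does not matter, which is important because it is chosen by the policy. The underlying loss of precision in analytic continuation along a strip is classical; see Trefethen (2020).

**Lemma 5.** *Let $h>0$ and suppose that $M(h)^2:=\int e^{h|\lambda|}f(\lambda)\,d\lambda$ is finite. Then*
$$\sigma(S)\le M(h)\exp\Big(-\sum_{s\in S}e^{-\pi s/(h\ell)}\Big).$$

*Proof.* Let $Q(\lambda)=1-\sum_{s\in S}c_se^{-i\lambda s/\ell}$, where the $c_s$ are the optimal prediction weights. Then $\int|Q|^2f=\sigma^2(S)$. The function
$$F(z)=\int e^{i\lambda z}\,\overline{Q(\lambda)}\,f(\lambda)\,d\lambda$$
is analytic in the strip $|\operatorname{Im}z|<h/2$. By the Cauchy–Schwarz inequality it is bounded there by $M(h)\sigma(S)$. The normal equations give $F(-s/\ell)=0$ for $s\in S$, and $F(0)=\sigma^2(S)$.

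The map $z\mapsto\tanh(\pi z/(2h))$ takes the strip conformally onto the unit disc and fixes the origin. Jensen's formula therefore yields
$$\sigma^2(S)\le M(h)\sigma(S)\prod_{s\in S}\tanh\frac{\pi s}{2h\ell}.$$
Finally, $\tanh x\le1-e^{-2x}\le\exp(-e^{-2x})$ for $x\ge0$. ∎

The third lemma controls how long an arm can stay behind. It is proved in Appendix A.2. For continuity results on persistence exponents of a single process, see Dembo and Mukherjee (2015).

**Lemma 6.** *Assume (E) and fix an arm $i$.*

*(a) If $\phi$ is 1-Lipschitz, then for all $N\ge1$ and $u>0$,*
$$P\Big(\Big|\frac1N\sum_{t=1}^N\phi(D_i(t/\ell))-E\phi(D_i(0))\Big|\ge u\Big)\le2e^{-cu^2N/\ell}.$$

*(b) The exponent $\theta_i$ exists and lies in $(0,\infty)$. Moreover, $T^{-1}\log P_i(T,\eta)\to-\theta_i$ whenever $T\to\infty$ and $\eta\to0$.*

### 4.2 Optimistic Extrapolation

Our policies follow the upper confidence principle (Auer et al., 2002). An *extrapolation rule* selects a set $S$ of lags at which an arm has been played. It returns a prediction $\hat X_{t,i}(S)$, computed from $(X_{t-s,i})_{s\in S}$, and a radius $w(S)$.

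> **Algorithm 1: Optimistic extrapolation**
>
> **Input:** an extrapolation rule.
>
> **Initialization:** make the initial plays required by the rule.
>
> **At each later time $t$:**
> 1. For each arm $i$, obtain the lag set $S_{t,i}$ from the rule.
> 2. Play an arm that maximizes $\hat X_{t,i}(S_{t,i})+w(S_{t,i})$.

We use two rules.

**The polynomial rule**, with parameters $\alpha$ and $\ell$. Put $r=\lceil\alpha/2\rceil$ and begin by playing each arm $r$ times. The set $S$ consists of the lags of the arm's last $r$ plays. The prediction is the value at $t$ of the polynomial of degree less than $r$ through these observations. The radius is $w(S)=W(\max S)$, where
$$W(\tau)^2=2(r+\alpha+1)(\tau/\ell)^\alpha\log(e\tau).$$
For $\alpha\le2$, the prediction is simply the last observed pay-off.

**The Gaussian rule**, for use under (E). Put $N_0=\lceil\ell^{\beta+1}\rceil$. No initial plays are needed. The set $S$ consists of the lags of all plays of the arm during the last $N_0$ rounds. The prediction is $E(X_{t,i}\mid X_{t-s,i},s\in S)$, computed as for a fixed $S$. The radius is $w(S)=2\sqrt{N_0}\,\sigma(S)$.

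As Grünewälder and Khaleghi point out, a confidence bound for fixed times need not hold at times chosen by a policy. Both radii are large enough to allow a union bound over all lag sets.

Write $e_{t,i}(S)=X_{t,i}-\hat X_{t,i}(S)$, and let $w_t$ be the radius of the arm played at time $t$. If $i^*$ is a best arm at that time, comparing its index with that of $\pi_t$ gives
$$\Delta_t\le2w_t+\sum_{i\in\{i^*,\pi_t\}}\big(|e_{t,i}(S_{t,i})|-w(S_{t,i})\big)^+.\tag{3}$$

The guarantee for the polynomial rule holds outside the model of Section 3.

**Theorem 7.** *Let $\alpha>0$, $\ell\ge2$ and $r=\lceil\alpha/2\rceil$. Let the $k$ arms be mutually independent real-valued processes that satisfy the following conditions for some $b$.*

- *(A1) Each $X_{t,i}$ has a density bounded by $b$.*
- *(A2) $E\max_{t\in I}X_{t,i}^2\le b$ for every set $I$ of at most $\ell$ consecutive times.*
- *(A3) For every set $S$ of $r$ lags with $\tau=\max S<t$, the polynomial extrapolation error satisfies $E\exp\big(e_{t,i}(S)^2/(\tau/\ell)^\alpha\big)\le2$.*

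*Then Algorithm 1 with the polynomial rule satisfies*
$$\mathcal R^+(n)\le Ck^2\big(1+n\Phi_\alpha(\ell)\big)\qquad\text{for all }n,$$
*where $C$ depends only on $\alpha$ and $b$.*

The proof is in Appendix B.1.

**Corollary 8.** *Fix $k\ge2$, $\alpha\in(0,1]$ and a bound on the differences between the means. Consider independent stationary Gaussian arms with an unknown common covariance that is nonnegative and satisfies $\operatorname{cov}(0)=1$ and $|\operatorname{cov}(s)-\operatorname{cov}(t)|\le\kappa|s-t|^\alpha$. As $\kappa\to0$, the minimax long-run regret per round has order $\kappa$ if $\alpha<1$, and $\kappa\log^2(1/\kappa)$ if $\alpha=1$.*

*Proof.* Put $\ell=(6\kappa)^{-1/\alpha}$. An increment over $\tau$ steps has variance at most $(\tau/\ell)^\alpha/3$, which gives (A3). Condition (A1) is immediate. Subtracting a common constant from the means changes neither the actions nor the regret, so (A2) follows from (G4). Theorem 7 now gives the upper bound.

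For the lower bound, the covariance $e^{-\kappa|t|^\alpha}$ belongs to the class. The spectral density of $e^{-|u|^\alpha}$ is a symmetric stable density, which is positive, continuous and satisfies (P). Apply Theorem 2 with $\ell=\kappa^{-1/\alpha}$. ∎

**Remark.** For this class, the bound stated by Grünewälder and Khaleghi has order $m^{-1}+\kappa^{3/2}m^\alpha$ per round, where $m$ is the time between inspections. Its minimum is of order $\kappa^{3/(2+2\alpha)}$, which is $\kappa^{3/4}$ at $\alpha=1$. For $\alpha<1/2$ this is smaller than our lower bound. The discrepancy appears to come from the last subsection of their appendix, where the prefactor $d$ carries an extra factor $\kappa^{1/2}$. Without that factor, the minimum is of order $\kappa^{1/(1+\alpha)}$.

For analytic arms we use the Gaussian rule. The next result is proved in Appendix B.3.

**Proposition 9.** *Under (E), Algorithm 1 with the Gaussian rule satisfies*
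$$\limsup_{n\to\infty}\frac{\mathcal R^+(n)}n\le\begin{cases}\ell^{-1-a\theta/\pi+o(1)},&\beta=1,\\ \exp(-c\ell^{\beta-1})\text{ for large }\ell,&\beta>1.\end{cases}$$

### 4.3 The Cost of an Arm That Stays Behind

Suppose that an arm stays behind for longer than it can be predicted. A policy must then either play it while it is inferior, or risk missing its return to the lead. All our lower bounds come from this choice.

Fix an arm $i$ and write $G_t=D_i(t/\ell)$. Then
$$\Delta_t\ge G_t^+\chi\{\pi_t=i\}+G_t^-\chi\{\pi_t\ne i\}.\tag{4}$$
For $t\ge N$, let $\mathcal H$ be generated by the random seed, all pay-offs of the other arms, and $(X_{s,i})_{s\le t-N}$. We can write
$$G_t=\Gamma-\sqrt{V(N)}\,\zeta,\tag{5}$$
where $\Gamma$ is $\mathcal H$-measurable and $\zeta$ is standard normal and independent of $\mathcal H$.

**Lemma 10.** *Let $0<x<y$, $\epsilon\in(0,1]$, and let $J$ be an interval with $[x,y)\subset J\subset(0,\infty)$. Put*
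$$q=P\big(G_s\in J\text{ for all }s\in1..N,\ G_N\in[x,y)\big).$$
*Then every policy satisfies*
$$\sum_{t=1}^n\Big(P(\pi_t=i,\,G_t\in J)+P(\pi_t\ne i,\,-G_t\in J)\Big)\ge(n-N)\min\Big\{\frac q{2N},\ \Big(\frac q2\Big)^{1+\epsilon}e^{-4y^2/(\epsilon V(N))}\Big\}.$$

*Proof.* Fix $t\in N..n$. Let $A$ be the event defining $q$, shifted to the times $t-N+1..t$. Let $B$ be the event that arm $i$ is not played at any of these times. Until arm $i$ is first played in this window, all observations are determined by $\mathcal H$. Hence $B\in\mathcal H$.

If $P(A\setminus B)\ge q/2$, then
$$\frac1N\sum_{s=t-N+1}^tP(\pi_s=i,\,G_s\in J)\ge\frac q{2N}.$$

Otherwise $P(B,\,G_t\in[x,y))\ge q/2$. Shift $\zeta$ in (5) by $u=(x+y)/\sqrt{V(N)}$. This leaves $B$ unchanged, so (G2) gives
$$q/2\le P\big(B,\,G_t\in[-y,-x)\big)^{1/(1+\epsilon)}e^{u^2/(2\epsilon)}.$$
Since $G_t$ has a density and $u^2\le4y^2/V(N)$, it follows that
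$$P(\pi_t\ne i,\,-G_t\in J)\ge(q/2)^{1+\epsilon}e^{-4y^2/(\epsilon V(N))}.$$

Sum over $t$, using that each $s$ belongs to at most $N$ windows. ∎

The following consequences are proved in Appendix C.

**Proposition 11.** *Under (P), $\rho(\ell)\ge c\,\Phi_\alpha(\ell)$ for large $\ell$.*

**Proposition 12.** *Assume (E). Let $N=N(\ell)$ be such that $T=N/\ell\to\infty$ and $V(N)\ge c$. Then*
$$\rho(\ell)\ge\ell^{-1}e^{-(\theta+o(1))T}.$$

### 4.4 Proofs of Theorems 2 and 3

Proposition 11 is the lower bound in Theorem 2. Appendix B.2 derives the upper bound from Theorem 7, with a modification of the policy when $\alpha$ is an even integer.

For Theorem 3(i), note that $f(\lambda)\le C_\alpha(1+|\lambda|)^{-1-\alpha}$ for every $\alpha$. Appendix B.2 uses only this inequality, so $\rho(\ell)\le C'_\alpha\ell^{-1}(\log\ell)^{1/\alpha}$ for every $\alpha>1$. Conversely, Krein's theorem shows that $V(N)\to1$ for $N=\lceil\ell\log\log\log\ell\rceil$. Proposition 12 then gives $\rho(\ell)\ge\ell^{-1}(\log\log\ell)^{-\theta-o(1)}$.

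The upper bounds in (ii) and (iii) are Proposition 9. For the lower bounds, combine Proposition 12 with Lemma 4(b) and (c), and let $a''\downarrow a$ in case (ii). ∎

## 5. Outlook

Our results assume exact observations, as in the model of Grünewälder and Khaleghi. The policies for analytic arms rely on this heavily, because long-range extrapolation is ill-conditioned. It would be useful to describe the optimal regret jointly in terms of $\ell$ and a noise level.

We have not identified the constant in Theorem 3(iii). We expect it to involve large deviations of the time that an arm spends in the lead, in addition to persistence. The sharp dependence on the number of arms is also open, as are the extension to dependent arms and finite-time adaptation to unknown smoothness.

## Appendix A. Proofs for Prediction and Persistence

### A.1 Proof of Lemma 4

**(a)** This is the standard argument for local nondeterminism (Berman, 1973; Pitt, 1978). Take a smooth function $\psi(u)=\int e^{i\lambda u}\hat\psi(\lambda)\,d\lambda$ supported in $(-1,1)$, with $\psi(0)=1$. Put $\delta=N/\ell$. For any finite sum $Q(\lambda)=1-\sum_{s\le-N}c_se^{i\lambda s/\ell}$,
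$$1=\Big|\int Q(\lambda)\,\delta\hat\psi(\delta\lambda)\,d\lambda\Big|^2\le\int|Q|^2f\cdot\int\frac{\delta^2|\hat\psi(\delta\lambda)|^2}{f(\lambda)}\,d\lambda.$$
Since $f(\lambda)\ge c(1+|\lambda|)^{-1-\alpha}$ and $\delta\le1$, the last integral is at most $C\delta^{-\alpha}$. Taking the infimum over $Q$ proves (a).

For the other two parts, observe that prediction variances increase with the spectral density. Suppose that $f_\ell\ge g$, that $\int_{-\pi}^\pi g\ge c$, and that $g$ is proportional to $|e^H|^2$ with $\sum m^2h_m^2<\infty$. By (1), Markov's inequality and Parseval's identity,
$$V(N)\ge c\Big(1-\frac{\bar\jmath}N\Big),\qquad\bar\jmath=\frac{\sum_jjc_j^2}{\sum_jc_j^2}=\frac{\int g(\omega)\operatorname{Re}\big(e^{i\omega}H'(e^{i\omega})\big)\,d\omega}{\int g(\omega)\,d\omega}.\tag{6}$$

**(b)** Choose $a<a'<a''$. By (2) we may take $g(\omega)=c\ell e^{-a'\ell|\omega|}$. The Fourier series
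$$|\omega|=\frac\pi2-\frac4\pi\sum_{m\text{ odd}}\frac{\cos m\omega}{m^2}$$
shows that $h_m=2a'\ell/(\pi m^2)$ for odd $m$, and $h_m=0$ otherwise. Hence
$$\operatorname{Re}\big(e^{i\omega}H'(e^{i\omega})\big)=\frac{2a'\ell}\pi\sum_{m\text{ odd}}\frac{\cos m\omega}m=\frac{a'\ell}\pi\log\Big|\cot\frac\omega2\Big|\le\frac{a'\ell}\pi\log\frac2{|\omega|}.$$
Substituting $\lambda=\ell\omega$ gives $\bar\jmath\le(a'/\pi)\ell(\log\ell+C)$. Thus $\bar\jmath/N\le a'/a''+o(1)$, and (6) proves (b).

**(c)** Since $|\omega|\le\pi|\sin(\omega/2)|$ on $[-\pi,\pi]$, we may take
$$g(\omega)=c\ell\exp\big(-2a\pi^\beta\ell^\beta|\sin(\omega/2)|^\beta\big).$$
Its integral is bounded below by a positive constant. The Fourier coefficients of $|\sin(\omega/2)|^\beta$ are
$$\frac{(-1)^m2^{-\beta}\,\Gamma(\beta+1)}{\Gamma(\beta/2+m+1)\,\Gamma(\beta/2-m+1)}=O(m^{-1-\beta}).$$
As $\beta>1$, we obtain $\bar\jmath\le\sum_mm|h_m|\le C\ell^\beta$. Apply (6) with $N\ge2C\ell^\beta$. ∎

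### A.2 Proof of Lemma 6

**(a)** Under (E) we have $f(\lambda)\le C/(1+\lambda^2)$, so (2) gives $f_\ell\le C\ell$. The covariance matrix of $(X_{t,j})_{t\in1..N,\,j\in1..k}$ therefore has norm at most $C\ell$. The average in the statement is a $\sqrt{2/N}$-Lipschitz function of this vector. Apply (G1).

**(b)** The event that $D_i\ge0$ on an interval is increasing in $-Y_i$ and in the $Y_j$ with $j\ne i$. These processes have nonnegative covariances. Applying (G3) to finite sets of times, and passing to the limit by continuity of the paths, gives
$$P_i(T+T',0)\ge P_i(T,0)P_i(T',0).$$
Continuity also gives $P_i(T,0)>0$ for small $T$. So $\theta_i$ exists and is finite by subadditivity. Part (a), with $\phi(x)=x^-$ and a fixed $\ell$, shows that $\theta_i>0$.

To change the level, put
$$\xi=\int_{-1}^{T+1}Y_i(u)\,du\Big/\int_{-1}^1K(u)\,du.$$
Since $K\ge0$, the function $h=\operatorname{Cov}(Y_i(\cdot),\xi)$ is at least 1 on $[0,T]$. Since $f$ is bounded, $\operatorname{Var}\xi\le CT$ for $T\ge1$.

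For $\eta<\eta'$, subtracting $(\eta'-\eta)h$ from $Y_i$ raises the deficit on $[0,T]$ by at least $\eta'-\eta$. By (G2),
$$P_i(T,\eta')\le P_i(T,\eta)\le P_i(T,\eta')^{1/(1+\epsilon)}\exp\big(C(\eta'-\eta)^2T/\epsilon\big).$$
Set one of the two levels equal to zero. Let $T\to\infty$ while the other level tends to zero, and then let $\epsilon\downarrow0$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 7

By (A2), each of the $kr$ initial rounds costs at most $2\sqrt{kb}$. We divide the later rounds according to whether $\Delta_t>4w_t$.

**Rounds with $\Delta_t>4w_t$.** By (3), there are then distinct arms $i,j$ and a lag set $S$ such that
$$|e_{t,i}(S)|>w(S)\qquad\text{and}\qquad\Delta_t=|X_{t,i}-X_{t,j}|\le4|e_{t,i}(S)|.$$
Fix $i,j,S$ and condition on the whole of arm $i$. By independence and (A1), the event $|X_{t,i}-X_{t,j}|\le4|e_{t,i}(S)|$ has conditional probability at most $8b|e_{t,i}(S)|$. Hence
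$$E\big[\Delta_t\chi\{\Delta_t>4w_t\}\big]\le32b\sum_{i\ne j}\sum_SE\big[e_{t,i}(S)^2\chi\{|e_{t,i}(S)|>w(S)\}\big].$$

If $U\ge0$ and $Ee^U\le2$, then $E[U\chi\{U>u\}]\le2e^{-u/2}$, because $U\le e^{U/2}$. At most $\tau^{r-1}$ lag sets have maximum $\tau$. By (A3), the preceding display is therefore at most
$$Ck^2\sum_{\tau\ge1}\tau^{r-1}(\tau/\ell)^\alpha\tau^{-(r+\alpha+1)}\le Ck^2\ell^{-\alpha}\le Ck^2\Phi_\alpha(\ell).$$

**Rounds with $\Delta_t\le4w_t$.** For $L\in\{1,2,4,\dots\}$, say that such a round has *type $L$* if $L\le\max S_{t,\pi_t}<2L$. Only types $L\le n$ occur. Cover $1..n$ by at most $2n/L$ disjoint intervals of $L$ times.

In each interval $I$, every arm has at most $r$ plays of type $L$. Indeed, once it has been played $r$ times in $I$, all its lags are smaller than $L$. Each round of type $L$ costs at most $4W(2L)$. The total expected cost $R_L$ of these rounds therefore satisfies
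$$R_L\le Ckn\,W(2L)/L.\tag{7}$$

When $r=1$ we can do better. Let $t_0$ be the first time in $I$, and put $O_i=\max_{t\in I}|X_{t,i}-X_{t_0,i}|$. By (A3) and Jensen's inequality,
$$EO_i\le\sqrt{(L/\ell)^\alpha\log(2L)}\le W(2L).$$
A type $L$ play of arm $j$ in $I$ has positive cost only if, for some $i\ne j$,
$$|X_{t_0,i}-X_{t_0,j}|\le4W(2L)+O_i+O_j\le3\max\{4W(2L),O_i,O_j\}.$$
Treat the three terms in the maximum separately, conditioning on arm $i$ for the second and on arm $j$ for the third. By (A1), the event has probability at most $36bW(2L)$ for each pair $i,j$. Thus
$$R_L\le Ck^2n\,W(2L)^2/L\qquad\text{when }r=1.\tag{8}$$

Let $L_*$ be the least power of two with $W(2L_*)>1$. Then $c\ell(\log\ell)^{-1/\alpha}\le L_*\le\ell$, and so $1/L_*\le C\Phi_\alpha(\ell)$.

For $L<L_*$ and $\alpha\le2$, we sum (8), using
$$\sum_{L<L_*}\frac{W(2L)^2}L=C\ell^{-\alpha}\sum_{L<L_*}L^{\alpha-1}\log(2eL).$$
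This is $O(\ell^{-\alpha})$ if $\alpha<1$, and $O(\ell^{-1}\log^2\ell)$ if $\alpha=1$. If $\alpha>1$, the terms grow geometrically and the sum is $O(1/L_*)$. For $\alpha>2$ we sum (7) instead. The terms $W(2L)/L$ again grow geometrically, and their sum over $L<L_*$ is $O(1/L_*)$.

For $L\ge L_*$, split $I$ into $L/L_*$ intervals and apply (A2) to each. This gives
$$E\max_{t\in I}\Delta_t\le2E\max_{t\in I,\,i}|X_{t,i}|\le2\sqrt{kbL/L_*}.$$
Hence $R_L\le Ck^{3/2}n(LL_*)^{-1/2}$, and the sum over $L\ge L_*$ is at most $Ck^{3/2}n/L_*$. Adding all contributions proves the theorem. ∎

### B.2 The Upper Bound in Theorem 2

We use only the bound $f(\lambda)\le C(1+|\lambda|)^{-1-\alpha}$. Square brackets denote divided differences of the function $u\mapsto e^{i\lambda u}$. By the Hermite–Genocchi formula, a divided difference of order $m$ has modulus at most $|\lambda|^m$.

**When $\alpha$ is not an even integer.** Here $2r-2<\alpha<2r$. Consider nodes $u_1<\dots<u_r<u$ with $\delta=u-u_1=\tau/\ell$. The error in extrapolating $e^{i\lambda u}$ from $u_1,\dots,u_r$ is $[u_1,\dots,u_r,u]\prod_j(u-u_j)$. The recursion for divided differences bounds its modulus by
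$$\min\{(\delta|\lambda|)^r,\ 2(\delta|\lambda|)^{r-1}\}.$$
Squaring and integrating against $f$ gives $\operatorname{Var}e_{t,i}(S)\le C\delta^\alpha$. The error has mean zero, since constants are extrapolated exactly.

Thus (A3) holds with $\ell$ replaced by a small constant multiple of $\ell$. Condition (A1) is immediate, and (A2) follows from (G4). Theorem 7 applies.

**When $\alpha=2r$.** Put $m=\lceil\ell(\log\ell)^{-1/\alpha}\rceil$, and play arm $i$ at all times $t\equiv i\pmod m$. These times are deterministic, so they cost $O(1/m)$ per round. The remaining plays in the first $(2r+1)m$ rounds are arbitrary.

At all other times, run Algorithm 1 with the following rule. Take the lags of the last $r$ plays, whose maximum $\tau$ is at most $rm$. Add the lag in $(2rm,(2r+1)m]$ of a scheduled play. Extrapolate through these $r+1$ observations, and use the radius $W(\tau)=C_1(\tau/m)^{r-1/4}$.

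Let $u_0$ be the added node and put $\delta'=u-u_0$, so that $2\delta\le\delta'\le Cm/\ell$. We have
$$\delta'[u_0,\dots,u_r,u]=[u_1,\dots,u_r,u]-[u_0,\dots,u_r],$$
and both node sets on the right have diameter at least $\delta$. The extrapolation error for $e^{i\lambda u}$ therefore has modulus at most
$$\delta^r\min\{\delta'|\lambda|^{r+1},\ 2|\lambda|^r,\ 4|\lambda|^{r-1}/\delta\}.$$
Consequently,
$$\operatorname{Var}e_{t,i}(S)\le C\delta^{2r}\big(1+\log(\delta'/\delta)\big)\le C(\tau/m)^{2r-1/2}/\log\ell.$$

For large $\ell$ there are at most $\ell^{r+1}$ lag sets. If $C_1$ is large, all errors at a given time lie within their radii except with probability $\ell^{-4}$. By the Cauchy–Schwarz inequality, the exceptional event costs $O(\ell^{-2})$ per round.

Otherwise $\Delta_t\le2w_t$, and we count the rounds with $L\le\tau<2L$ as in Appendix B.1. Now $L\le rm$. For $r\ge2$, summing (7) gives $O(1/m)$ per round. For $r=1$ we have $1-K(u)\le C|u|^{3/2}$, so (G4) gives $EO_i\le C(L/\ell)^{3/4}\le CW(2L)$. Thus (8) holds, and its sum is again $O(1/m)$ per round. Since $1/m\asymp\Phi_\alpha(\ell)$, the proof is complete. ∎

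### B.3 Proof of Proposition 9

Call time $t$ *regular* if $|e_{t,i}(S)|\le w(S)$ for all arms $i$ and all $S\subset1..N_0$. A given time is irregular with probability at most $k2^{N_0}e^{-2N_0}\le ke^{-N_0}$.

In each case below we choose a threshold $\varepsilon$, and call the play at time $t$ *uncertain* if $\sigma(S_{t,\pi_t})>\varepsilon$. By (3),
$$\Delta_t\le4\sqrt{N_0}\,\varepsilon\quad\text{if $t$ is regular and the play is not uncertain.}\tag{9}$$
Throughout, $\ell$ is large.

**The case $\beta=1$.** Fix $h\in(0,a)$ and $\gamma\in(0,1)$, so that $M(h)<\infty$. Put
$$N=\Big\lfloor(1-\gamma)\frac h\pi\,\ell\log\ell\Big\rfloor,\qquad\varepsilon=e^{-\log^2\ell},\qquad\eta=\ell^{-\gamma/2}.$$
Since $\ell\le N\le N_0$, Lemma 5 has two consequences on every sample path.

1. Among at most $\ell$ consecutive rounds there are at most $C\log^2\ell$ uncertain plays. Indeed, each earlier play of the same arm in these rounds contributes at least $e^{-\pi/h}$ to the sum in Lemma 5.
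2. If arm $i$ has an uncertain play at time $t$, it was played at most $C\ell^{1-\gamma}\log^2\ell$ times during $t-N..t-1$. Indeed, each such play contributes at least $\ell^{-(1-\gamma)}$.

Consider a block $B$ of $\lfloor\ell\rfloor$ rounds that starts at a time $t_0>N$. Let $\mathcal E$ be the event that all integer times in $[t_0-N,t_0+\ell]$ are regular, and that all $|Z_i|$ and $|Z_i'|$ are at most $\log\ell$ on $[(t_0-N)/\ell,\,t_0/\ell+1]$. The last interval has length $O(\log\ell)$. By (G1) and (G4), $P(\mathcal E^c)\le e^{-c\log^2\ell}$.

Let $J=[(t_0+\ell-N)/\ell,\,(t_0-1)/\ell]$. Its length is $T=(1-\gamma)(h/\pi)\log\ell+O(1)$. We claim that, on $\mathcal E$, an uncertain play of arm $i$ in $B$ implies
$$D_i\ge-2\eta\quad\text{throughout }J.\tag{10}$$

Suppose that (10) fails. The function $D_i$ is $2\log\ell$-Lipschitz on $J$. So $D_i<-\eta$ on a subinterval of $J$ of length $\eta/(2\log\ell)$. This subinterval corresponds to at least $\ell^{1-\gamma/2}/(2\log\ell)-1$ consecutive rounds, and to fewer than $\ell$ rounds.

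In each of them, playing an arm other than $i$ costs more than $\eta$, and $\eta>4\sqrt{N_0}\varepsilon$. By (9), such a play is uncertain. By consequence 1, arm $i$ is played in all but $C\log^2\ell$ of these rounds. They all lie within the $N$ rounds preceding any time in $B$. This contradicts consequence 2 and proves (10).

On $\mathcal E$, each uncertain play costs at most $2\log\ell$. We bound the contribution of $\mathcal E^c$ by the Cauchy–Schwarz inequality and obtain
$$\sum_{t\in B}E\Delta_t\le C\log^3\ell\,\sum_{i=1}^kP_i(T,-2\eta)+e^{-c\log^2\ell}.$$
By Lemma 6(b), the right side is $\ell^{-(1-\gamma)h\theta/\pi+o(1)}$. Divide by $\lfloor\ell\rfloor$. The policy depends on neither $h$ nor $\gamma$, so we may let $h\uparrow a$ and $\gamma\downarrow0$.

**The case $\beta>1$.** Let $\phi(x)=\min\{1,(-x-1)^+\}$ and $p=\min_iE\phi(D_i(0))>0$. For a small constant $\delta>0$, put
$$N=\lfloor\delta\ell^\beta\rfloor,\qquad h=N/\ell,\qquad m=pN/(4k).$$
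Young's inequality and (E) give
$$\log M(h)\le C\big(1+h^{\beta/(\beta-1)}\big)\le C\big(1+\delta^{1/(\beta-1)}N\big),$$
with $C$ independent of $\delta$. Fix $\delta$ so small that this is at most $me^{-\pi}/2$ for large $\ell$, and set $\varepsilon=\exp(-me^{-\pi}/2)$.

By Lemma 5, a play is not uncertain if the same arm was played at least $m$ times in the preceding $N$ rounds. In particular, any $N$ consecutive rounds contain at most $k(m+1)$ uncertain plays.

Fix $t>N$. Let $\mathcal E$ be the event that all times in $t-N..t$ are regular, and that every arm leads by more than 1 in at least $pN/2$ of the rounds $t-N..t-1$. Since $\phi(x)\le\chi\{x<-1\}$, Lemma 6(a) gives
$$P(\mathcal E^c)\le k(N+1)e^{-N_0}+2ke^{-cN/\ell}.$$

On $\mathcal E$, inequality (9) shows that an arm leading by more than 1 is played unless the play is uncertain. Every arm is therefore played at least $pN/2-k(m+1)\ge m$ times during $t-N..t-1$. Hence the play at time $t$ is not uncertain, and
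$$E\Delta_t\le4\sqrt{N_0}\,\varepsilon+CP(\mathcal E^c)^{1/2}\le\exp(-c\ell^{\beta-1}).\qquad∎$$

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Proposition 11

**The case $\alpha<1$.** Use (5) with $N=1$, and write $v=V(1)\le1$. The action $\pi_t$ is $\mathcal H$-measurable. On the event $|\Gamma|\le\sqrt v$, both $E(G_t^+\mid\mathcal H)$ and $E(G_t^-\mid\mathcal H)$ are at least $\sqrt v\,E(\zeta-1)^+$.

The variable $\Gamma$ is the difference between $\max_{j\ne i}X_{t,j}$ and an independent normal variable with mean $\mu_i$ and variance at most 1. The maximum has a positive continuous density that does not depend on $\ell$. So the density of $\Gamma$ is at least $c$ on $[-1,1]$. By (4) and Lemma 4(a),
$$E\Delta_t\ge cv\ge c\ell^{-\alpha}.$$

**The case $\alpha\ge1$.** Let $\mathcal X=\{1\}$ if $\alpha>1$. If $\alpha=1$, let $\mathcal X$ consist of the powers of two in $[\ell^{-1/8},1]$. For $x\in\mathcal X$, put
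$$N_x=\big\lceil C_1\ell\,(x^2/\log\ell)^{1/\alpha}\big\rceil.$$
Then $N_x/\ell=o(x^2)$, uniformly over $\mathcal X$. By Lemma 4(a), we may fix $C_1$ so that $V(N_x)\ge32x^2/\log\ell$.

We first show that
$$q_x:=P\big(G_s\in[x,2x)\text{ for all }s\in1..N_x\big)\ge cx.\tag{11}$$
Write $Y_j(u)=K(u)Y_j(0)+R_j(u)$. The residuals $R_j$ are independent of the vector $(Y_j(0))_j$. Since $\alpha\ge1$, we have $1-K(u)\le C|u|$. By (G4), with probability at least $1/2$ all residuals are bounded by $x/16$ on $[0,N_x/\ell]$.

Independently, for a suitable constant $C_2$, the event
$$G_0\in[5x/4,7x/4),\qquad\max_j|Y_j(0)|\le C_2$$
has probability at least $cx$. To see this, require $|Y_j(0)|\le1$ for $j\ne i$, and note that $Y_i(0)$ must then lie in an interval of length $x/2$ within a fixed bounded set.

On the intersection of the two events, and for large $\ell$, each arm moves by at most $x/8$ over $[0,N_x/\ell]$. The deficit then moves by at most $x/4$, which proves (11).

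Apply Lemma 10 with $J=[x,2x)$, $y=2x$ and $\epsilon=1$. The minimum in that lemma is at least
$$c\min\{x/N_x,\ x^2\ell^{-1/2}\}=cx/N_x,$$
because $xN_x\ge\ell^{1/2}$ for large $\ell$. The intervals $[x,2x)$ are disjoint, so (4) allows us to add the costs:
$$\rho(\ell)\ge c\sum_{x\in\mathcal X}\frac{x^2}{N_x}.$$
For $\alpha>1$, the single term has order $\ell^{-1}(\log\ell)^{1/\alpha}$. For $\alpha=1$, there are $\Theta(\log\ell)$ terms, each of order $\ell^{-1}\log\ell$. ∎

### C.2 Proof of Proposition 12

Choose $i$ with $\theta_i=\theta$, and fix $\epsilon\in(0,1]$. Put $x=1/T$, $J=[x,\infty)$ and $N'=\lceil\epsilon N\rceil$. Let $A$ be the event that $G_s\ge x$ for all $s\in1..N+N'$. By Lemma 6(b),
$$P(A)\ge\exp\big(-((1+\epsilon)\theta+o(1))T\big).$$

Let $\bar G$ be the average of $G_s$ over the last $N'$ of these times. By Lemma 6(a), there is a constant $y$, depending on $\epsilon$ but not on $\ell$, such that $P(\bar G\ge y/2)\le P(A)/2$ for large $\ell$.

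On $A\cap\{\bar G<y/2\}$, at least half of the last $N'$ times $t$ satisfy $G_t<y$. At each of these times, the event defining $q$ in Lemma 10 holds for the window ending at $t$. Taking expectations and using stationarity gives $q\ge P(A)/4$.

Since $y$ is constant and $V(N)\ge c$, Lemma 10 and (4) yield
$$\rho(\ell)\ge x\min\Big\{\frac q{2\ell T},\ c_\epsilon q^{1+\epsilon}\Big\}\ge\frac1\ell\exp\big(-((1+\epsilon)^2\theta+o(1))T\big).$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
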